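\documentclass[10pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[a4paper,bottom=4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[font=small]{caption}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\A}{\mathcal{A}}
\newcommand{\Sn}{\mathbb{S}^n}
\newcommand{\Ps}{\mathcal{P}^*}
\newcommand{\Ds}{\mathcal{D}^*}
\DeclareMathOperator{\diag}{diag}

\title{Parametric Semidefinite Programming:\\ A Short Proof of the Classification of Optimal Points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
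\maketitle

\begin{abstract}
When the data of a semidefinite program move continuously in time, its solutions may jump or branch. Bellon, Henrion, Kungurtsev, and Mare\v{c}ek showed that a point ending an interval of uniqueness belongs to one of six types. We give a short proof of their theorem whose only external ingredient is strong duality for a single program. It treats the primal and the dual together, and it needs no continuity theory for the feasible sets. The sixth type is understood as in the original proof and examples. Two examples show that a stricter reading of its definition would make the theorem false.
\end{abstract}

\section{Introduction}

Let $\Sn$ be the space of real symmetric $n\times n$ matrices, with $\langle X,Z\rangle=\operatorname{trace}(XZ)$. A \textit{parametric semidefinite program} (SDP) is a family of problems
\[
\tag{P$_t$}
\min_{X\in\Sn}\ \langle C(t),X\rangle\quad\text{s.t.}\quad \A(t)[X]=b(t),\quad X\succeq0,
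\]
indexed by a time $t$ in an open interval $T$. Here $\A(t)[X]=(\langle A_i(t),X\rangle)_{i=1}^m$, with adjoint $\A^*(t)[y]=\sum_i y_iA_i(t)$. The dual family is
\[
\tag{D$_t$}
\max_{y\in\mathbb{R}^m,\,Z\in\Sn}\ \langle b(t),y\rangle\quad\text{s.t.}\quad \A^*(t)[y]+Z=C(t),\quad Z\succeq0.
\]
We write $\Ps(t)$ for the set of optimal matrices $X$ and $\Ds(t)$ for the set of optimal matrices $Z$. Any method that tracks a unique solution through time must know what these sets can do next.

\section*{Background and Contribution}

Bellon, Henrion, Kungurtsev, and Mare\v{c}ek \cite{BHKM} answer this question with a list of six types of points: regular points, non-differentiable points, discontinuous isolated and non-isolated multiple points, continuous bifurcation points, and irregular accumulation points. Their main result \cite[Theorem 3.15]{BHKM} says that the list is complete.

\begin{theorem}[Informal statement of Theorem \ref{thm:main}]
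Let the data be continuous, the constraints linearly independent, and both problems strictly feasible. Then every optimal point preceded by an interval of uniqueness has one of the six types.
\end{theorem}

Our contribution is a proof in two short steps.
\begin{itemize}
\item \textbf{Compactness.} Optimal primal-dual points are the solutions of one linear system in a fixed closed cone, and the homogeneous system has only the zero solution there. All the continuity we need follows (Lemma \ref{lem:cont}).
\item \textbf{Persistence of uniqueness.} On an interval with no discontinuity and no bifurcation, a solution that is unique stays unique. The classification is then a two-by-two table.
\end{itemize}

The definition of an irregular accumulation point in \cite{BHKM} can be read in two ways. We use the meaning it has in the proof and examples of that paper. Under the other, stricter, reading no proof is possible: see Remark \ref{rem:reading} and Section \ref{sec:ex}.

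\section*{Previous Work}

The classification in \cite{BHKM} builds on work of Guddat, Guerra Vazquez, and Jongen \cite{GGJ} on nonlinear programs, and of Hauenstein, Mohammad-Nezhad, Tang, and Terlaky \cite{HMTT} on SDPs with a linearly varying objective. We know of no essentially different proof of it. The following sources are the closest to our argument.

\begin{itemize}
\item In \cite{BHKM} the feasible set-valued maps are first shown to be continuous. Two results of Hogan \cite{Hogan} and a boundedness lemma from \cite{SW} then give continuity of the optimal maps at times of uniqueness. The proof ends with six cases, four of which split further according to continuity. We keep its idea of sorting points by uniqueness at, and just after, the given time.

\item Sekiguchi and Waki \cite{SW} prove that the optimal sets are locally bounded. They move a strictly feasible pair to nearby times with a pseudo-inverse, and pair it with the optimal solutions. We use the same classical pairing, but at one time only. For linear programs, stability under perturbation of all the data was characterized by Robinson \cite{Robinson}. The conclusion of Lemma \ref{lem:cont} is therefore not new.

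\item Writing optimality as one linear system and studying its homogeneous form goes back to Goldman and Tucker \cite{GT}. Normalizing an unbounded sequence is the standard recession argument \cite[Chapter 3]{RW}. Ding and Udell \cite[Appendix A]{DU} apply it to perturbed conic programs, after constructing perturbed strictly feasible points.
\end{itemize}

\section{Preliminaries}

Subsection \ref{sub:opt} recalls the one result that we quote. Subsection \ref{sub:sv} derives from it the continuity properties of the optimal sets.

\subsection{SDP optimality conditions}
\label{sub:opt}

The pair (P$_t$, D$_t$) is \textit{strictly feasible} if it has feasible points $\bar X$ and $(\bar y,\bar Z)$ with $\bar X,\bar Z\succ0$.

\begin{theorem}[Strong duality, Theorem 3.1 in \cite{VB}]
\label{thm:duality}
Fix $t$. If \textup{(P$_t$, D$_t$)} is strictly feasible, then both problems attain their optimal values, and these values are equal.
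\end{theorem}

In that case $\Ps(t)$ and $\Ds(t)$ are non-empty, and $X$ and $(y,Z)$ are both optimal exactly when
\begin{equation}
\label{eq:opt}
\A(t)[X]=b(t),\qquad \A^*(t)[y]+Z=C(t),\qquad \langle C(t),X\rangle=\langle b(t),y\rangle,\qquad X,Z\succeq0.
\end{equation}
We use equality of the objectives in place of $\langle X,Z\rangle=0$ so that every equation is linear in $(X,y,Z)$.

\subsection{Set-valued analysis of the optimal sets}
\label{sub:sv}

Let $F$ assign a non-empty set $F(t)\subseteq\Sn$ to each $t\in T$. It is \textit{single-valued} at $t$ if $F(t)$ has one element, and \textit{multi-valued} at $t$ otherwise.

\begin{definition}[Painlev\'e-Kuratowski continuity]
The map $F$ is \textit{outer semi-continuous} at $s\in T$ if $t_k\to s$, $X_k\in F(t_k)$ and $X_k\to X$ imply $X\in F(s)$. It is \textit{inner semi-continuous} at $s$ if, for all $X\in F(s)$ and $t_k\to s$, there are $X_k\in F(t_k)$ with $X_k\to X$. It is \textit{continuous} at $s$ if it has both properties.
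\end{definition}

\begin{lemma}
\label{lem:cont}
Suppose that the data are continuous and that, at every time, the $A_i(t)$ are linearly independent and \textup{(P$_t$, D$_t$)} is strictly feasible. Let $F$ be $\Ps$ or $\Ds$, and let $t_k\to s\in T$. Then every sequence of points chosen from the sets $F(t_k)$ is bounded, and its cluster points lie in $F(s)$. Consequently, $F$ is outer semi-continuous everywhere, and continuous wherever it is single-valued.
\end{lemma}

\begin{proof}
Complete the chosen points to solutions $w_k=(X_k,y_k,Z_k)$ of \eqref{eq:opt} at $t_k$. Suppose that $(w_k)$ is unbounded. Along a subsequence, $\|w_k\|\to\infty$ and $w_k/\|w_k\|\to(X,y,Z)\neq0$. Dividing \eqref{eq:opt} by $\|w_k\|$ and passing to the limit gives
\[
\A(s)[X]=0,\qquad \A^*(s)[y]+Z=0,\qquad \langle C(s),X\rangle=\langle b(s),y\rangle,\qquad X,Z\succeq0.
\]
Let $\bar X$ and $(\bar y,\bar Z)$ be strictly feasible at $s$. Then
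\[
\langle\bar Z,X\rangle+\langle\bar X,Z\rangle
=\langle C(s)-\A^*(s)[\bar y],X\rangle-\langle\bar X,\A^*(s)[y]\rangle
=\langle C(s),X\rangle-\langle b(s),y\rangle=0.
\]
Since $\bar X,\bar Z\succ0$ and $X,Z\succeq0$, this forces $X=Z=0$. Then $\A^*(s)[y]=0$, so $y=0$ by linear independence, a contradiction.

Thus $(w_k)$ is bounded, and its cluster points solve \eqref{eq:opt} at $s$ by continuity of the data. This proves the first claim and outer semi-continuity. If $F(s)$ is a single point, the chosen sequence must converge to it, which gives inner semi-continuity at $s$.
\end{proof}

\section{The classification of optimal points}

From now on $F$ denotes either $\Ps$ or $\Ds$, and the hypotheses of Lemma \ref{lem:cont} are in force.

\begin{assumption}[Linear independence]
\label{ass:li}
For each $t\in T$, the matrices $A_1(t),\dots,A_m(t)$ are linearly independent.
\end{assumption}

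\begin{assumption}[Strict feasibility]
For each $t\in T$, the pair \textup{(P$_t$, D$_t$)} is strictly feasible.
\end{assumption}

\begin{assumption}[Data continuity]
\label{ass:cont}
The maps $\A$, $b$ and $C$ are continuous on $T$.
\end{assumption}

These are the assumptions of \cite{BHKM}, without the uniform bounds on $\A(t)$ and its pseudo-inverse. We now recall the six types. Let $t^*\in T$ and $X^*\in F(t^*)$.

\begin{definition}[The first five types]
\label{def:five}
Suppose that, for some $\varepsilon>0$, the map $F$ is single-valued and continuous on $(t^*-\varepsilon,t^*)$, and continuous on $J=(t^*,t^*+\varepsilon)$. Then $(X^*,t^*)$ is
\begin{enumerate}
\item a \textit{regular point} if $F$ is single-valued on $J$, and single-valued, continuous and differentiable at $t^*$;
\item a \textit{non-differentiable point} if $F$ is single-valued on $J$, and single-valued and continuous but not differentiable at $t^*$;
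\item a \textit{discontinuous isolated multiple point} if $F$ is single-valued on $J$ and multi-valued at $t^*$;
\item a \textit{discontinuous non-isolated multiple point} if $F$ is multi-valued throughout $J$ and at $t^*$;
\item a \textit{continuous bifurcation point} if $F$ is multi-valued throughout $J$, and single-valued and continuous at $t^*$.
\end{enumerate}
\end{definition}

We say that \textit{a continuous bifurcation occurs} at a time $s$ if $F$ is continuous near $s$, single-valued at $s$, and multi-valued throughout some interval $(s,s+\eta)$ with $\eta>0$.

\begin{definition}[Irregular accumulation point]
\label{def:six}
Suppose that $F$ is single-valued and continuous on $(t^*-\varepsilon,t^*)$ for some $\varepsilon>0$. Then $(X^*,t^*)$ is an \textit{irregular accumulation point}, or of type 6, if there are times $t_k>t^*$ with $t_k\to t^*$ such that
\begin{itemize}
\item[(a)] inner semi-continuity fails at every $t_k$, or
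\item[(b)] a continuous bifurcation occurs at every $t_k$.
\end{itemize}
\end{definition}

In case (a), $F$ is discontinuous at $t_k$ and hence, by Lemma \ref{lem:cont}, multi-valued there.

\begin{remark}[Comparison with \cite{BHKM}]
\label{rem:reading}
Definition 3.11 of \cite{BHKM} follows (a) with a sentence describing the points at the times $t_k$ as discontinuous multiple points, isolated or non-isolated. It also does not define the phrase in (b) separately. A \textit{strict reading} would therefore require the points at $t_k$ to satisfy all the conditions of type 3, 4 or 5, including uniqueness on an interval adjacent to $t_k$.

The definition is not used that way in \cite{BHKM}. Cases A2 and B2 of the proof there infer type 6 from (a) alone, with $F$ multi-valued on a whole interval after $t^*$. Case A3 takes a bifurcation to be a continuous passage from uniqueness to non-uniqueness. In Example (P$^5_t$), $F$ is multi-valued on both sides of each bifurcation time. Definition \ref{def:six} records this usage. Section \ref{sec:ex} shows that the theorem fails if either (a) or (b) is read strictly.
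\end{remark}

\begin{theorem}[Main result, Theorem 3.15 in \cite{BHKM}]
\label{thm:main}
Let Assumptions \ref{ass:li}--\ref{ass:cont} hold, let $F$ be $\Ps$ or $\Ds$, and let $t^*\in T$ and $X^*\in F(t^*)$. If $F$ is single-valued on $(t^*-\varepsilon',t^*)$ for some $\varepsilon'>0$, then $(X^*,t^*)$ has one of the six types.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:cont}, $F$ is continuous on $(t^*-\varepsilon',t^*)$, and also at $t^*$ if it is single-valued there. Suppose that $(X^*,t^*)$ is not of type 6. Then on some interval $I=(t^*,t^*+\delta)$ no continuous bifurcation occurs and $F$ is inner semi-continuous, hence continuous by Lemma \ref{lem:cont}.

We claim that if $F$ is multi-valued at some $c\in I$, then it is multi-valued throughout $(t^*,c)$. Otherwise, let
\[
s=\sup\{t\in(t^*,c)\ :\ F\text{ is single-valued at }t\}\in I,
\]
and take $s_k\to s$ with $F(s_k)=\{X_k\}$. By inner semi-continuity, every point of $F(s)$ is the limit of $(X_k)$, so $F$ is single-valued at $s$. Hence $s<c$, and $F$ is multi-valued throughout $(s,c)$. A continuous bifurcation thus occurs at $s$, contrary to the choice of $I$.

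So there is an interval $J=(t^*,t^*+\varepsilon)\subseteq I$, with $0<\varepsilon\le\varepsilon'$, on which $F$ is either always single-valued or always multi-valued. Definition \ref{def:five} now gives the type:
\begin{center}
\begin{tabular}{l|cc}
& single-valued on $J$ & multi-valued on $J$\\
\hline
single-valued at $t^*$ & type 1 or 2 & type 5\\
multi-valued at $t^*$ & type 3 & type 4
\end{tabular}
\end{center}
In the first cell, the type is 1 if $F$ is differentiable at $t^*$ and 2 if it is not.
\end{proof}

The type is unique. Indeed, the table and differentiability separate types 1--5, and each of these rules out (a) and (b).

The rest of this section gives two complements, on which the proof above does not depend. The first recovers the strict reading when the uniqueness hypothesis of the theorem also holds at the times following $t^*$.

\begin{remark}
\label{rem:strict}
Let $(X^*,t^*)$ be of type 6, so that multi-valued times accumulate at $t^*$ from the right. Suppose that every time in $I=(t^*,t^*+\delta)$ is preceded by an interval of uniqueness. For $c\in I$, let $s$ be the supremum of the multi-valued times in $(t^*,c)$. The hypothesis at $c$ gives $s<c$, and the hypothesis at $s$ shows that the supremum is attained and is an isolated multi-valued time. By Lemma \ref{lem:cont}, the points at $s$ have type 3. Letting $c\downarrow t^*$ shows that $(X^*,t^*)$ has type 6 in the strict sense too.
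\end{remark}

The second is a consequence of type 5 that is stated without proof in \cite[Definition 3.10]{BHKM}.

\begin{proposition}[Two branches]
Let $(X^*,t^*)$ be of type 5, with $J$ as in Definition \ref{def:five}. There are continuous curves $X_1(t),X_2(t)\in F(t)$ that differ at every $t\in J$ and tend to $X^*$ as $t\downarrow t^*$.
\end{proposition}

\begin{proof}
Each $F(t)$ is closed and convex. For $U\in\Sn$, let $\pi_U(t)$ be the point of $F(t)$ nearest to $U$. If $t_k\to s\in J$, inner semi-continuity gives $\limsup_k\|\pi_U(t_k)-U\|\le\|\pi_U(s)-U\|$. Lemma \ref{lem:cont} and uniqueness of the nearest point then give $\pi_U(t_k)\to\pi_U(s)$. So $\pi_U$ is a continuous selection of $F$ on $J$. If $U\ne V$ lie in $F(s)$, then $\pi_U$ and $\pi_V$ differ near $s$.

By compactness of its closed subintervals, $J$ can thus be divided into consecutive intervals $[a_j,a_{j+1}]$, $j\in\mathbb{Z}$, with continuous selections $U_j,V_j$ on $J$ such that $D_j=U_j-V_j$ has no zero in $[a_j,a_{j+1}]$. Working outwards from $j=0$, exchange $U_j$ and $V_j$ where needed so that $\langle D_{j-1}(a_j),D_j(a_j)\rangle\ge0$ for all $j$. The segment from $D_{j-1}(t)$ to $D_j(t)$ then misses $0$ for $t=a_j$, hence for all $t$ in some $[a_j,a_j']$ with $a_j<a_j'<a_{j+1}$. On $[a_j,a_{j+1}]$ set
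\[
(X_1,X_2)=(1-\lambda)(U_{j-1},V_{j-1})+\lambda(U_j,V_j),\qquad \lambda(t)=\min\Big\{1,\frac{t-a_j}{a_j'-a_j}\Big\}.
\]
These curves are continuous, never meet, and lie in $F(t)$ by convexity. They tend to $X^*$ by Lemma \ref{lem:cont}, because $F(t^*)=\{X^*\}$.
\end{proof}

\section{Examples}
\label{sec:ex}

For $T=(-1,1)$ and continuous functions $g,h\ge0$, consider
\[
\min_{X\in\mathbb{S}^4}\ g(t)X_{11}+X_{44}\quad\text{s.t.}\quad X_{11}+X_{22}+X_{33}-X_{44}=h(t),\quad X\succeq0.
\]
The only constraint matrix is constant and non-zero. The points
\[
\bar X=\diag(1+h(t),1,1,3),\qquad \bar y=-\tfrac12,\qquad \bar Z=\diag\big(g(t)+\tfrac12,\tfrac12,\tfrac12,\tfrac12\big)
\]
are strictly feasible. Hence our assumptions hold, and so do the uniform bounds of \cite{BHKM}. The objective is non-negative on the feasible set and vanishes at $\diag(0,h(t),0,0)$, so
\[
\Ps(t)=\big\{\diag(W,0)\ :\ W\in\mathbb{S}^3,\ W\succeq0,\ \operatorname{trace}W=h(t),\ g(t)W_{11}=0\big\}.
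\]
Let $\varphi(t)=t\sin^2(\pi/t)$ for $t>0$ and $\varphi(t)=0$ for $t\le0$. In both examples below $\Ps(t)=\{0\}$ for $t\le0$, and we examine $(X^*,t^*)=(0,0)$.

\subsection{Accumulating bifurcations}

Take $g=0$ and $h=\varphi$, which gives a strictly feasible variant of Example (P$^5_t$) in \cite{BHKM}. Then $\Ps(t)$ is $\varphi(t)$ times a fixed compact set, so $\Ps$ is continuous. For $t>0$ it is single-valued exactly at the times $1/k$, $k\ge2$. Thus $(0,0)$ satisfies (b) but not (a), and it has none of the types 1--5.

No positive time has an interval of uniqueness on either side. Hence no point at a positive time has type 3, 4 or 5, even with time reversed. If (b) were read strictly, $(0,0)$ would have no type.

\subsection{Accumulating discontinuities}

Take $g=\varphi$ and $h(t)=\max\{t,0\}$. For $t>0$ the set $\Ps(t)$ contains both $\diag(0,t,0,0)$ and $\diag(0,0,t,0)$, so (b) fails. At $t=1/k$ it also contains $\diag(1/k,0,0,0)$, whereas every solution at the other nearby times has $X_{11}=0$. Inner semi-continuity therefore fails at each $1/k$. Thus $(0,0)$ satisfies (a), and it has none of the types 1--5.

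Since the solution is never unique for $t>0$, no point at a positive time has type 3, 4 or 5. If (a) were read strictly, $(0,0)$ would again have no type.

\section{Discussion}

Table \ref{tab:compare} compares the two proofs. The main saving comes from \eqref{eq:opt}. To show that a limit of optimal points is optimal, the original route approximates every competitor by feasible points at nearby times. In Lemma \ref{lem:cont} the limit comes with a dual certificate, so no feasible point has to be constructed.

\begin{table}[htb]
\centering
\small
\begin{tabular}{p{4.1cm}p{5.6cm}p{3.4cm}}
\toprule
\textbf{Step} & \textbf{In \cite{BHKM}} & \textbf{Here}\\
\midrule
Feasible sets: outer semi-continuity & Theorem 2.14, quoted from \cite{RW} & not needed\\
\addlinespace
Feasible sets: inner semi-continuity & Theorem 2.15, by pseudo-inverses and Weyl's inequality; dual by analogy & not needed\\
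\addlinespace
Optimal sets: boundedness and continuity & Theorem 2.16, Lemma 2.18 and Proposition 2.19, quoted from \cite{Hogan,SW} & Lemma \ref{lem:cont}, proved in full\\
\addlinespace
Classification & six cases, with subcases & one supremum\\
\bottomrule
\end{tabular}
\caption{Ingredients of the two proofs. Both also use strong duality.}
\label{tab:compare}
\end{table}

The second saving comes from setting type 6 aside at the start. The cases in which uniqueness and non-uniqueness alternate then disappear, and the accumulating sequence need not be built separately in four cases.

\section{Conclusion}

The six-type classification follows from strong duality, a recession argument, and a supremum. It holds for the primal and the dual with no uniform bounds on the data. The times accumulating at a point of type 6 need not border an interval of uniqueness. When all the times just after that point are preceded by one, Remark \ref{rem:strict} gives the strict form of the theorem as well. The finiteness theorem for polynomial data \cite[Theorem 3.16]{BHKM} is a separate, algebraic result, which we have not revisited.

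\end{document}
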